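# The exact runtime of a basic evolution strategy: the 1/5-rule spends 5n evaluations per bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime theorems for evolution strategies in $\mathbb R^n$ give the order of the number of function evaluations, but leave its leading constant open. For the (1+1) evolution strategy whose 1/5-rule doubles or halves the mutation strength every $n$ steps, Jägersküpper showed that reducing the distance from the optimum of a spherical function to an $\alpha$-fraction takes $\Theta(n\log(1/\alpha))$ steps.

Here this runtime is determined up to an additive term that does not depend on $\alpha$. From distance $d_0$ and an arbitrary mutation strength $s_0$, it is
$$5n\log_2(1/\alpha)+n\,|\log_2(ns_0/d_0)|\pm O(n)$$
with probability $1-e^{-\Omega(n)}$, even for runs of exponential length. The same formula holds for all sufficiently well-conditioned strongly convex functions. The factor is an integer because the adaptation follows a circle map whose rotation number is locked at a rational value.

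Leading constants are also obtained for other phase lengths, thresholds and scaling factors, and for the 1/5-rule that adapts after every step.

*Keywords:* Runtime analysis; Evolution strategies; 1/5-rule; Rotation number

## 1. Introduction

Evolution strategies (ESs) minimize a function $f:\mathbb R^n\to\mathbb R$ by comparing its values at randomly mutated points. Their cost is the number of evaluations, and it depends decisively on how the length of the mutations is adapted. An analysis that is meant to tell two reasonable adaptation rules apart must therefore reveal the constant factor in the runtime.

Such constants are known for idealized models. Rechenberg [15] computed the success probability and the expected gain of one step on the sphere function as $n\to\infty$ (see also Beyer [3]). If the success probability could be held at $1/5$, then halving the distance from the optimum would cost about $3.69n$ steps. At the best success probability it would cost about $3.42n$ steps. Jebalia, Auger and Liardet [11] proved that a mutation strength proportional to the distance from the optimum attains the best convergence rate. An actual algorithm does not know this distance, however.

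For actual algorithms, the known runtime results give orders of magnitude. Jägersküpper [9, Theorems 14 and 19] proved that the (1+1) ES needs $\Omega(n\log(1/\alpha))$ expected steps to reduce the distance to an $\alpha$-fraction. He also proved that with the 1/5-rule $O(n\log(1/\alpha))$ steps suffice with probability $1-\exp(-n^{\Omega(1)})$, provided that $\log(1/\alpha)$ is polynomial in $n$ and the initial mutation strength has the right order.

For a variant of the rule that acts after every step, Auger and Hansen [2] established linear convergence. Akimoto, Auger and Glasmachers [1] bounded its expected runtime on the sphere from any initial state, again up to a constant factor. Other work has widened the class of functions, to quadratic forms [8,13], to strongly convex functions [14], and recently to neighborhoods of local minima [7] and to smooth nonconvex functions [18]. For a discrete search space, Doerr, Doerr and Lengler [5] determined the leading constant of a success rule. We know of no such result for the 1/5-rule in $\mathbb R^n$.

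We show that the algorithm of [9] needs $5n$ steps per halving, with a total deviation of $O(n)$ that does not grow over exponentially many halvings (Theorem 16). The idealized value $3.69n$ is thus wrong for this algorithm. The result is a special case of Theorem 15, which covers a four-parameter family of rules, arbitrary initial states, and the expected runtime for every $\alpha\le1/2$. Theorem 18 replaces the $\Theta$-bound of [1] by an asymptotic formula.

The proofs combine two established tools. One is the differential equation method (cf. Wormald [17]). The other is the rotation theory of discontinuous monotone circle maps, due to Keener [12] and to Rhodes and Thompson [16] (see also [4,6]). We prove the few facts that we need from this theory.

### 1.1. The algorithm

The state of the (1+1) ES after $t$ steps consists of a point $x_t\in\mathbb R^n$ and a mutation strength $s_t>0$. A step draws a standard normal vector $z_t\in\mathbb R^n$ and evaluates the mutant $x_t+s_tz_t$. If its value is at most $f(x_t)$, the step is *successful* and the mutant becomes $x_{t+1}$. Otherwise $x_{t+1}=x_t$.

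### 1.2. The 1/5-rule and its parameters

A *rule* is a tuple $(\tau,p,a,b)$ of constants with $\tau>0$, $0<p<1/2$ and $a>1>b>0$. The run is divided into *phases* of $m=\lceil\tau n\rceil$ steps, within which $s$ is constant. After a phase with at least $pm$ successes (a $\times$-phase), $s$ is multiplied by $a$. After any other phase (a $\div$-phase), it is multiplied by $b$. We write
$$A=\ln a,\qquad B=\ln(1/b),\qquad \ell=A+B .$$
The *classical rule*, which is the one in [9, Theorem 19], is $(1,\,1/5,\,2,\,1/2)$.

### 1.3. The function scenario

For $\kappa\ge1$, consider a differentiable function $q$ with minimum $q(x^*)=0$ such that
$$\tfrac12|x'-x|^2\le q(x')-q(x)-\langle\nabla q(x),x'-x\rangle\le\tfrac\kappa2|x'-x|^2\quad\text{for all }x,x'.$$
The class $\mathcal F_\kappa$ consists of the measurable functions $f$ that satisfy $q(x)<q(x')\Rightarrow f(x)<f(x')$ for some such $q$. For $\kappa=1$ we have $q(x)=|x-x^*|^2/2$, so $\mathcal F_1$ is the scenario of [9]. Ties in $q$ have probability zero and are ignored.

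Let $d_t=|x_t-x^*|$, where $d_0>0$. The *runtime* is
$$T(\alpha)=\min\{t: d_t\le\alpha d_0\},$$
and we abbreviate $\Lambda=\ln(1/\alpha)$.

Section 2 deals with a single mutation, and Section 3 with a phase and the circle map that it induces. Section 4 contains a lower bound for arbitrary adaptation. The exact runtimes are derived in Section 5, and Section 6 concludes.

## 2. A single mutation

Let $\varphi$ be the standard normal density and $Q(u)=\int_u^\infty\varphi$. For $u>0$ and a standard normal $Z$ put
$$L(u)=\mathsf E(Z-u)^+=\varphi(u)-uQ(u),\qquad g(u)=2uL(u).$$
The functions $Q$ and $g$ are Rechenberg's limits for the success probability and the normalized gain. Since $2u(Z-u)^+\le(Z^+)^2/2$, we have $0<g\le1/4$. Both $g(e^y)$ and $Q(e^y)$ are Lipschitz functions of $y\in\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $f$ or $\alpha$.

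We measure the error by $r_t=\sqrt{2q(x_t)}$. The assumptions on $q$ give $d_t\le r_t\le\sqrt\kappa\,d_t$ and $r_t\le|\nabla q(x_t)|\le\sqrt\kappa\,r_t$. Define
$$u_t=\frac{ns_t}{2r_t},\qquad y_t=\ln u_t,\qquad P_t=\ln\frac{r_0}{r_t},\qquad X_t=P_{t+1}-P_t\ge0 .$$
We call $X_t$ the *gain* of step $t$. The variables $Z_t=-\langle\nabla q(x_t),z_t\rangle/|\nabla q(x_t)|$ are standard normal given the past, and hence independent.

Dropping the index $t$ and expanding $q(x+sz)$ yields
$$1-e^{-2X}=\frac{2W}{n},\qquad W=2u(\gamma Z-\xi u)^+, \tag{1}$$
where $1\le\gamma\le\sqrt\kappa$ and $|z|^2/n\le\xi\le\kappa|z|^2/n$. The step is successful exactly if $W>0$.

For $\kappa=1$ we also consider the *fixed-length mutation* $s\sqrt n\,z/|z|$. It satisfies (1) with $\gamma=\sqrt n/|z|$ and $\xi=1$. The next two lemmas hold for both kinds of mutation.

**Definition 1.** A step is *$\eta$-regular* if $\big||z|^2/n-1\big|\le\eta$ and $Z^2\le\eta n$.

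By Chernoff bounds, for fixed $\eta>0$ a step is $\eta$-regular with probability $1-e^{-\Omega(n)}$.

**Lemma 2.** *Let $\eta\le1/20$ and $\kappa\le1+\eta$. In an $\eta$-regular step:*

1. *$|nX-2u(Z-u)^+|\le30\eta Z^2$;*
2. *$nX\le H:=3uZ\cdot\mathbf 1\{u\le2Z\}$;*
3. *the step succeeds if $Z>(1+5\eta)u$, and fails if $Z\le(1-5\eta)u$.*

**Proof.** We have $|\gamma-1|\le\eta$ and $|\xi-1|\le3\eta$. Hence $|\xi/\gamma-1|\le5\eta$, which is the third claim.

Maximizing over $u$ gives $W\le\gamma^2Z^2/(2\xi)\le Z^2\le\eta n$. Since $x\le-\ln(1-x)\le x+x^2$ on $[0,1/2]$, equation (1) implies $W\le nX\le(1+2\eta)W$.

Both $W$ and $2u(Z-u)^+$ vanish unless $u\le2Z$. If $u\le2Z$, they differ by at most $2u(\eta Z+3\eta u)\le28\eta Z^2$, and $W\le2\gamma uZ$. The first two claims follow. □

Irregular steps are handled by a comparison with an exact line search. This idea is Jägersküpper's and is also used in [1].

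**Lemma 3.** *Let $n\ge2$. In every step $X\le\frac12\ln\kappa+N/n$, where $N\ge0$ satisfies $\mathsf P\{N>x\}\le e^{-x/2}$ given the past. If $\kappa=1$, then as $n\to\infty$, uniformly in $u>0$,*
$$n\,\mathsf E[X]\to g(u)\qquad\text{and}\qquad\mathsf P\{\text{success}\}\to Q(u).$$

**Proof.** Let $\beta$ be the angle between $z$ and $x^*-x$. The mutant has distance at least $d\sin\beta$ from $x^*$, so we may take $N=-n\ln\sin\beta$. The variable $\cos^2\beta$ has the distribution $\mathrm{Beta}(\frac12,\frac{n-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{n-1}2)$. Thus $\mathsf P\{N>x\}\le e^{-x(n-1)/n}$.

Let $\kappa=1$. By Lemma 2,
$$|n\mathsf E[X]-g(u)|\le30\eta+\mathsf E[(N+Z^2)\mathbf 1\{\text{not $\eta$-regular}\}].$$
The last term tends to zero by the Cauchy–Schwarz inequality. The success probability lies between $Q((1+5\eta)u)-o(1)$ and $Q((1-5\eta)u)+o(1)$. Now let $\eta\to0$. □

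We also need the shape of $g$. The following lemma is proved in Appendix A.

**Lemma 4.** *The function $L$ is log-concave. There is a $u_*<0.8$ such that $g$ increases on $(0,u_*]$ and decreases on $[u_*,\infty)$. If $u<u'$ and $uu'\ge u_*^2$, then $g(u')<g(u)$.*

Numerically, $u_*\approx0.612$, $g_*:=g(u_*)\approx0.2025$ and $Q(u_*)\approx0.270$.

## 3. A phase of the 1/5-rule and its circle map

Fix a rule. Within a phase $y_{t+1}=y_t+X_t$, which suggests the differential equation
$$y'=g(e^y), \tag{2}$$
with one unit of time for $n$ steps. For the solution that starts at $y$, let $\Psi(y)$ be its value at time $\tau$, and put $\Delta(y)=\Psi(y)-y>0$. Let $\pi(y)$ be the average of $Q(e^{y(\cdot)})$ along this solution over $[0,\tau]$.

The right-hand side of (2) is Lipschitz, so there is a constant $K_0$ with $1/K_0\le\Psi'\le K_0$. The function $\pi$ is continuous and decreases strictly from $1/2$ to $0$. Define $y_c$ and $\theta$ by
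$$\pi(y_c)=p,\qquad\theta=\Psi(y_c).$$
In the limit, a phase is a $\times$-phase if $y$ stays below $\theta$ until its end. Since solutions increase,
$$e^{y_c}<Q^{-1}(p)<e^\theta. \tag{3}$$

We number the phases $0,1,\dots$. Phase $k$ starts at $\bar y_k=y_{km}$ and has the gain $D_k=P_{(k+1)m}-P_{km}$. Thus $\bar y_{k+1}$ equals $\bar y_k+D_k+A$ after a $\times$-phase and $\bar y_k+D_k-B$ after a $\div$-phase.

The variable $H$ of Lemma 2 is at most $\min\{6Z^2,\,3u|Z|,\,12|Z|^3/u\}$. Hence there is an absolute constant $K_1$ with
$$\mathsf E[e^{H/24}]\le1+\tfrac1{24}\mathsf E[He^{Z^2/4}]\le\exp\big(K_1e^{-|y|}/24\big). \tag{4}$$

**Definition 5.** Phase $k$ is *$\varepsilon$-good* if the following conditions hold, and *bad* otherwise.

- (G1) $|D_k-\Delta(\bar y_k)|\le\varepsilon$.
- (G2) If it is a $\times$-phase, then $\bar y_k+D_k\le\theta+\varepsilon$. If it is a $\div$-phase, then $\bar y_k+D_k\ge\theta-\varepsilon$.
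- (G3) $nX_t\le H_t$ in each of its steps.
- (G4) $\sum_{km\le t<t'}(H_t-K_1e^{-|y_t|})\le n/10$ for all $t'\ge km$.

Condition (G4) also involves later phases. This does no harm, because we only ever condition on the history before a phase.

**Lemma 6.** *For every $\varepsilon>0$ there are $\kappa\in(1,1.05]$ and $c>0$ such that the following holds for large $n$ and all $f\in\mathcal F_\kappa$. Given any history before a phase, the phase is $\varepsilon$-good with probability at least $1-e^{-cn}$.*

**Proof.** By (4) and the maximal inequality for nonnegative supermartingales, (G4) fails with probability at most $e^{-n/240}$.

Take a small $\eta\le1/20$ and put $\kappa=1+\eta$. The variables $e_t=2u_t(Z_t-u_t)^+-g(u_t)$ are martingale differences with $|e_t|\le Z_t^2/2+1/4$. Hence $\mathsf E[e^{\sigma e_t}\mid\text{past}]\le e^{C\sigma^2}$ for $|\sigma|\le1/4$. By Chernoff bounds, the maximal inequality and Azuma's inequality, the phase has the following properties with probability $1-e^{-\Omega(n)}$, uniformly in its initial state.

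- All its steps are $\eta$-regular, and $\sum Z_t^2\le2m$.
- All partial sums of the $e_t$ have modulus at most $\eta n$.
- For both signs, $\sum\mathbf 1\{Z_t>(1\pm5\eta)u_t\}$ is within $\eta n$ of $\sum Q((1\pm5\eta)u_t)$.

Then (G3) holds. By Lemma 2, the gain of the first $j\le m$ steps differs by at most $C\eta$ from the sum of $g(e^{y_t})/n$ over these steps. Here and below in this proof, $C$ depends only on $\tau$.

By the discrete Gronwall inequality, $y_t$ stays within $C(\eta+1/n)$ of the solution of (2) throughout the phase, and $|D_k-\Delta(\bar y_k)|\le C(\eta+1/n)$. By Lemma 2(3), the fraction of successful steps is within $C(\eta+1/n)$ of $\pi(\bar y_k)$.

Choose $\eta$ so small that, for large $n$, these errors are below $\varepsilon/2$ and below both numbers $|\pi(y_c\pm\varepsilon/(2K_0))-p|$. Then (G1) holds. A $\times$-phase must have $\bar y_k\le y_c+\varepsilon/(2K_0)$, and so $\bar y_k+D_k\le\Psi(\bar y_k)+\varepsilon/2\le\theta+\varepsilon$. The case of a $\div$-phase is symmetric. □

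**Definition 7.** A rule is *admissible* if $\sqrt{ab}\;Q^{-1}(p)\ge u_*$. It is *saturated* if $\theta-B>y_c$.

For instance, all rules with $ab\ge1$ and $p\le0.27$ are admissible. In a saturated rule, the factor $b$ is so close to 1 that, in the limit, a $\div$-phase is always followed by another one.

For unsaturated rules, the key observation is that adding $A$ and subtracting $B$ are the same operation modulo $\ell$. Put $I=[\theta-B,\theta+A)$ and define $G:\mathbb R\to\mathbb R$ by
$$G(y+i\ell)=\Psi(y)+A+i\ell\qquad(y\in I,\ i\in\mathbb Z).$$

**Lemma 8.** *Let the rule be admissible and unsaturated.*

1. *$\Delta(y)\le\Delta(\theta+A)<B$ for all $y\ge\theta+A$.*
2. *$G$ is right-continuous. It jumps upwards at the points of $\theta+A+\ell\mathbb Z$ and is continuous elsewhere. Moreover, $G(Y')-G(Y)\ge(Y'-Y)/K_0$ for $Y<Y'$.*

**Proof.** Consider the solutions of (2) that start at $\theta-B$ and at $\theta+A$. They stay ordered. By (3), the product of their $u$-values is always at least $ab\,e^{2\theta}>u_*^2$. Lemma 4 gives $\Delta(\theta+A)<\Delta(\theta-B)$. The difference of these two numbers is the jump of $G$, which proves the second claim.

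Since $\theta-B\le y_c$, we have $\Psi(\theta-B)\le\theta$, that is, $\Delta(\theta-B)\le B$. Finally, $\Delta$ decreases on $[\theta+A,\infty)$ because $ae^\theta>u_*$. □

The next lemma is classical (cf. [16]). For $\delta\in\mathbb R$ write $G_\delta(Y)=G(Y+\delta)$.

**Lemma 9.** *Every nondecreasing $F$ with $F(Y+\ell)=F(Y)+\ell$ has a rotation number $\rho(F)$ such that*
$$|F^k(Y)-Y-k\rho(F)|\le\ell\quad\text{for all }k\text{ and }Y.$$
*The number $\rho(F)$ is monotone in $F$. If $F^k(Y)\le Y+i\ell$ for some $Y$ and some integer $i$, then $\rho(F)\le i\ell/k$, and likewise for "$\ge$". For $G$ as in Lemma 8, $\rho(G_\delta)\to\rho(G)$ as $\delta\to0$.*

**Proof.** By monotonicity and periodicity, the supremum and the infimum of $F^k-\mathrm{id}$ differ by at most $\ell$. The supremum is subadditive in $k$, and the infimum is superadditive. After division by $k$ they therefore have a common limit $\rho(F)$, and $k\rho(F)$ lies between them. The next two assertions follow by iteration.

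For the last one, fix $k$. By Lemma 8(2) and induction, $G_\delta^k(0)<G_{-\delta}^k(\ell)$ for all sufficiently small $\delta>0$. Then $\rho(G_\delta)-\rho(G_{-\delta})\le3\ell/k$. □

**Definition 10.** The *speed* of an admissible rule is $v=B$ if the rule is saturated, and $v=\rho(G)-A$ otherwise. The rule is *locked* if it is saturated or if $\rho(G_{-\delta})=\rho(G_\delta)$ for some $\delta>0$.

In the unsaturated case $\inf_I\Delta\le v\le\sup_I\Delta$, so the speed is always positive. Appendix B proves the following lemma by means of two explicit cycles of length five.

**Lemma 11.** *The classical rule is admissible, unsaturated and locked, and its speed is $v=(\ln2)/5$. Moreover, $0.919<e^\theta<1.01$.*

Locking is not peculiar to the classical parameters. The usual argument for families of circle maps (cf. [4,12]) gives the following.

**Proposition 12.** *Fix $\tau$, $p$ and $a/b$. Every open interval of admissible values of $A$ contains an open interval on which the rule is locked.*

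**Proof.** The function $\Psi$ and the numbers $\theta$, $y_c$ and $\ell$ do not depend on $A$. Saturation is an open condition, so we may assume that all rules in the interval are unsaturated.

The map $F_A(Y)=G(Y+A)-A$ equals $\Psi(Y+A)$ on $[\theta-\ell,\theta)$. Hence
$$(A'-A)/K_0\le F_{A'}-F_A\le K_0(A'-A)\quad\text{for }A<A'.$$
Also, $G_\delta$ is conjugate to $F_A+\delta$ by a translation. Therefore $\rho(F_A)$ is continuous and nondecreasing in $A$, and the rule is locked wherever $\rho(F_A)$ is locally constant.

If $\rho(F_A)$ is not constant on the interval, it takes a value $i\ell/k$ at some $A_0$ in it. The function $F_{A_0}^k-\mathrm{id}-i\ell$ is right-continuous and has jumps, so it is nonzero on some interval. Only countably many orbits meet a discontinuity. The function is thus nonzero at a point whose orbit avoids the discontinuities, and its sign there persists for $A$ near $A_0$.

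If the sign is positive, then $\rho(F_A)\ge i\ell/k$ near $A_0$, and by monotonicity $\rho(F_A)$ is constant just left of $A_0$. If the sign is negative, $\rho(F_A)$ is constant just right of $A_0$. □

## 4. Analyzing the runtime: A lower bound for every adaptation

As a yardstick, we first insert the best constant into [9, Theorem 14]. The constant is the expected one [11,15], and lower bounds of this order with overwhelming probability appear in [10]. A mutation is *isotropic* if, given the past, its direction is uniform and independent of its length.

**Theorem 13.** *For every $\zeta>0$ there is a $c>0$ such that the following holds for large $n$. If the (1+1) ES minimizes $f\in\mathcal F_1$ with isotropic mutations, adapted in any way, then for all $\alpha\in(0,1)$*
$$\mathsf P\Big\{T(\alpha)\le\frac{n\Lambda}{g_*+\zeta}\Big\}\le\alpha^{cn}.$$

**Proof.** Condition on the past and on the length of the mutation. By Lemma 3, $\mathsf E[nX]\le g_*+\zeta/3$ for large $n$. For a sufficiently small constant $\sigma\le1/4$,
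$$\mathsf E[e^{\sigma nX}]\le1+\sigma(g_*+\zeta/3)+\sigma^2\mathsf E[N^2e^{N/4}]\le e^{\sigma(g_*+2\zeta/3)}.$$
Markov's inequality gives $\mathsf P\{P_t\ge\Lambda\}\le\exp(\sigma t(g_*+2\zeta/3)-\sigma n\Lambda)$. Take $t=\lfloor n\Lambda/(g_*+\zeta)\rfloor$. □

## 5. Analyzing the runtime: Matching bounds for the 1/5-rule

Let $w(y)=y/B$ for $y\ge0$ and $w(y)=|y|/A$ for $y<0$. This will be the number of phases needed to repair a badly chosen mutation strength. The following lemma is deterministic.

**Lemma 14.** *Consider an admissible rule. Let $\zeta>0$, or let $\zeta=0$ and the rule be locked. There are $\varepsilon,C>0$ such that, if the phases $j,\dots,j+k-1$ are $\varepsilon$-good and have total gain $S$, then*
$$\big|k-w(\bar y_j)+w(\bar y_{j+k})-S/v\big|\le\zeta S+C. \tag{5}$$
*Moreover, each of these phases has gain at most $C$, and $w(\bar y_{j+k})\le w(\bar y_j)+C$. If $S>1/5$, then $w(\bar y_{j+k})\le C$.*

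**Proof.** Let $j=0$ and $\varepsilon\le\min\{1,B/4\}$. By (G3) and (G4), each of the phases has gain at most $K_2=K_1(\tau+1)+1/10$. Hence $|y_t-\bar y_i|\le K_2$ during phase $i$. Applying (G4) for phase 0 now gives
$$\sum_{i<k'}D_i\le\frac1{10}+K_3\sum_{i<k'}e^{-|\bar y_i|}\qquad(k'\le k), \tag{6}$$
where $K_3=K_1(\tau+1)e^{K_2}$. Choose $M>|\theta|+\ell+K_2+1$ so large that $\Delta\le B/4$ on $[M,\infty)$ and
$$\frac{K_3e^{-M}}{1-e^{-\min\{A,B/2\}}}\le\frac1{10}.$$

We split the sequence into at most three stages. The expression inside the modulus in (5) is additive, so it suffices to prove (5) for each stage. The remaining claims follow because $w$ decreases in the first stage, the gain of that stage is at most $1/5$, and $\bar y$ stays bounded afterwards.

*Stage 1 lasts while $|\bar y_i|>M$.* If $\bar y_i<-M$, then (G2) forces a $\times$-phase, and $\bar y$ rises by at least $A$. If $\bar y_i>M$, then (G2) forces a $\div$-phase, and by (G1) $\bar y$ falls by at least $B/2$. In neither case does the sign of $\bar y$ change.

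By (6), the gain $S'$ of this stage is at most $1/5$. If the stage has $k'$ phases, then $w$ decreases by exactly $k'+S'/A$ or $k'-S'/B$. This proves (5) for Stage 1.

*Stages 2 and 3 for a saturated rule.* Take $\varepsilon$ so small that $\Psi(\theta-B-\varepsilon)>\theta+2\varepsilon$. By (G1) and (G2), a phase that starts at or above $\theta-B-\varepsilon$ is a $\div$-phase. Every $\div$-phase leads to such a value again.

So after a bounded number of $\times$-phases (Stage 2), only $\div$-phases occur (Stage 3). From then on $\bar y$ stays in $[-M,M+K_2]$. Hence $k'$ phases of Stage 3 have gain $k'B\pm C$, as required.

*Stage 2 for an unsaturated rule.* By Lemma 8(1) we may assume $\Delta(\theta+A)+2\varepsilon\le B$. Put $J=[\theta-B-\varepsilon,\theta+A+\varepsilon]$. By (G1), (G2), Lemma 8(1) and the monotonicity of $\Psi$,
$$\begin{aligned}
\bar y_i+A&\le\bar y_{i+1}\le\theta+A+\varepsilon&&\text{after a $\times$-phase},\\
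\theta-B-\varepsilon&\le\bar y_{i+1}\le\max\{\bar y_i,\theta+A+\varepsilon\}-\varepsilon&&\text{after a $\div$-phase}.
\end{aligned}$$
Thus $\bar y$ stays in $[-M,M]$, enters $J$ after a bounded number of phases, and does not leave $J$ again. The phases before the entry form Stage 2. They contribute a bounded amount to (5).

*Stage 3 for an unsaturated rule.* Renumber the phases so that this stage begins with phase 0. Let $Y_i$ be $\bar y_i$ plus $\ell$ times the number of $\div$-phases among the first $i$ phases. Whatever the rule decides,
$$Y_{i+1}=Y_i+D_i+A .$$

Let $\hat y$ be the point of the closure of $I$ nearest to $\bar y_i$, and put $\hat Y=Y_i+\hat y-\bar y_i$. Then $|\hat Y-Y_i|\le\varepsilon$. The number $\hat Y+\Delta(\hat y)+A$ is either $G(\hat Y)$ or the left limit of $G$ at $\hat Y$. By (G1), it differs from $Y_{i+1}$ by at most $(K_0+1)\varepsilon$. If $\delta\ge(K_0^2+K_0+1)\varepsilon$, Lemma 8(2) therefore gives
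$$G_{-\delta}(Y_i)\le Y_{i+1}\le G_\delta(Y_i).$$

By induction, $G_{-\delta}^{k'}(Y_0)\le Y_{k'}\le G_\delta^{k'}(Y_0)$. Put $v_\pm=\rho(G_{\pm\delta})-A$. By Lemma 9, the gain $S'$ of $k'$ phases of this stage satisfies
$$k'v_--\ell\le S'\le k'v_++\ell. \tag{7}$$
We choose $\delta>0$, before choosing $\varepsilon$, such that $v_->0$ and $|1/v_\pm-1/v|\le\zeta$. This is possible by Lemma 9 if $\zeta>0$, and by Definition 10 if $\zeta=0$. Then (7) implies (5). □

Note that a wrong decision near the threshold is harmless. It only moves $\bar y$ to the other end of $J$, which is almost the same point modulo $\ell$.

**Theorem 15.** *Consider an admissible rule with speed $v$. Let $\zeta>0$, or let $\zeta=0$ and the rule be locked. There are $\kappa>1$ and $c,C,n_0>0$ such that the following holds for all $n\ge n_0$, $f\in\mathcal F_\kappa$, $d_0,s_0>0$ and $\alpha\in(0,1/2]$. Put*
$$w_0=w\big(\ln(ns_0/d_0)\big),\qquad k^*=w_0+\Lambda/v .$$

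1. *With probability at least $1-k^*e^{-cn}$, we have $|T(\alpha)/m-k^*|\le\zeta\Lambda+C$.*
2. *$\mathsf E[T(\alpha)]/m\le(1+e^{-cn})k^*+\zeta\Lambda+C$.*
3. *If $w_0\le e^{cn}$, then $\mathsf E[T(\alpha)]/m\ge(1-e^{-cn})k^*-\zeta\Lambda-C$.*

**Proof.** We may assume $\zeta\le1/v$. Take $\varepsilon$ from Lemma 14 and $\kappa$ from Lemma 6.

Since $|P_t-\ln(d_0/d_t)|\le\frac12\ln\kappa$, the time $T(\alpha)$ lies between the times at which $P_t$ reaches the two levels $\Lambda'=\Lambda\pm\frac12\ln\kappa$. Both levels exceed $1/5$. Also $|w(\bar y_0)-w_0|\le C$. Put $S_k=P_{km}$. It suffices to prove the claims with $T(\alpha)/m$ replaced by $\nu=\min\{k:S_k\ge\Lambda'\}$.

Let $k=\lceil k^*+\zeta\Lambda+C\rceil$ with $C$ large, so that $k=O(k^*)$. By Lemma 6, the first $k$ phases are good with probability at least $1-ke^{-cn}$. In that case (5) and $w\ge0$ imply $S_k\ge\Lambda'$, so $\nu\le k$. By Lemma 14, $\Lambda'\le S_\nu\le\Lambda'+C$ and $w(\bar y_\nu)\le C$. Applying (5) to the first $\nu$ phases proves the first claim, after decreasing $c$.

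For the expectation, put
$$\Sigma_k=\sum_{i<k}(1+D_i)\,\mathbf 1\{\text{phase $i$ is bad}\}.$$
By Lemma 3, the conditional second moment of $D_i$ is $O(n^2)$. By Lemma 6 and the Cauchy–Schwarz inequality, each summand has expectation at most $e^{-c'n}$ given the history before its phase, for some $c'>0$. The event $\{\nu>i\}$ is determined by that history. Hence, for $j\le\infty$,
$$\mathsf E[\Sigma_{\min\{\nu,j\}}]\le e^{-c'n}\,\mathsf E[\min\{\nu,j\}]. \tag{8}$$

A bad phase $i$ changes $\bar y$ by at most $D_i+\ell$. We cut the run at its bad phases and apply Lemma 14 to the pieces. This gives, for every $k$,
$$\big|k-w(\bar y_0)+w(\bar y_k)-S_k/v\big|\le\zeta S_k+C(1+\Sigma_k),\qquad w(\bar y_k)\le w(\bar y_0)+C(1+\Sigma_k). \tag{9}$$

For $k\le\nu$ we have $S_k\le\Lambda'+C+\Sigma_k$, and so $k\le k^*+\zeta\Lambda+C(1+\Sigma_k)$. Put $k=\min\{\nu,j\}$, take expectations, use (8), and let $j\to\infty$. This proves the second claim, and in particular $\mathsf E[\nu]=O(k^*)$.

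If $\Sigma_\nu=0$, then $w(\bar y_\nu)\le C$ by Lemma 14. Otherwise $\Sigma_\nu\ge1$, and (9) gives $w(\bar y_\nu)\le C(1+w_0)\Sigma_\nu$. In both cases (9) yields
$$\nu\ge k^*-\zeta\Lambda-C-C(1+w_0)\Sigma_\nu .$$
By (8), the third claim follows for $c\le c'/3$. □

For the classical rule we obtain the main result.

**Theorem 16.** *There are absolute constants $\kappa>1$ and $c,C,n_0>0$ with the following property. Let $n\ge n_0$, and let the (1+1) ES with the classical 1/5-rule minimize $f\in\mathcal F_\kappa$ from any $d_0,s_0>0$. For $\alpha\in(0,1/2]$ put*
$$k^*=5\log_2(1/\alpha)+|\log_2(ns_0/d_0)| .$$
*Then, with probability at least $1-k^*e^{-cn}$,*
$$|T(\alpha)-nk^*|\le Cn .$$
*If $f\in\mathcal F_1$ and $1.01\le ns_0/d_0\le3.67$, then with the same probability*
$$|T(\alpha)-5n\log_2(1/\alpha)|\le11n .$$
*If $|\log_2(ns_0/d_0)|\le e^{cn}$, then $|\mathsf E[T(\alpha)]-nk^*|\le Cn+e^{-cn}nk^*$, however small $\alpha$ is.*

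**Proof.** By Lemma 11, Theorem 15 applies with $\zeta=0$, $m=n$, $A=B=\ln2$ and $v=(\ln2)/5$. This gives the first and the last claim.

Under the assumptions of the second claim, Lemma 11 shows that $\bar y_0\in I$. The run then begins in Stage 3 of the proof of Lemma 14. As long as all phases are good, (7) states that
$$|\log_2(d_0/d_{kn})-k/5|\le2 .$$
Apply this to the first $\lceil5\log_2(1/\alpha)\rceil+10$ phases. □

Theorem 13 allows $(\ln2)n/g_*\approx3.42n$ steps per halving, so the classical rule needs about 46% more. This gap is due to the parameters alone.

**Corollary 17.** *The rules $(\tau,Q(u_*),e^\tau,e^{-\tau})$ are admissible, and their speeds satisfy $v/\tau\to g_*$ as $\tau\to0$. Hence rules with constant parameters come arbitrarily close to the bound of Theorem 13 for small $\alpha$.*

**Proof.** Admissibility holds with equality. The rules are unsaturated because $\Delta\le\tau/4<B$. By (3), the interval $I$ lies within $2\tau$ of $\ln u_*$. Hence $\Delta/\tau\to g_*$ uniformly on $I$. Now use $\inf_I\Delta\le v\le\sup_I\Delta$ and Theorem 15. □

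Finally, we turn to the variant without phases that is analyzed in [1]. For a constant $h>0$, it multiplies $s$ by $e^{4h}$ after each success and by $e^{-h}$ after each failure.

Let $\Pi$ be the Markov kernel on $\mathbb R$ that moves from $y$ to $y+4h$ with probability $Q(e^y)$, and to $y-h$ otherwise. As shown below, it has a unique stationary distribution $\lambda_y$ on each lattice $y+h\mathbb Z$. Put
$$\bar g(y)=\int g(e^x)\,\lambda_y(dx).$$
This function is positive, has period $h$, and does not depend on $n$.

**Theorem 18.** *Let this variant minimize $f\in\mathcal F_1$. As $n\to\infty$,*
$$\mathsf E[T(\alpha)]=(1+o(1))\;n\int_0^{\ln(1/\alpha)}\frac{dx}{\bar g(y_0+x)},$$
*uniformly for $\alpha\in(0,1/2]$ and for $y_0$ in a bounded set.*

**Proof.** The sequence $y_t$ is a Markov chain, whose kernel we call $\Pi_n$. By Lemma 3, $\Pi_n\psi\to\Pi\psi$ uniformly for every bounded Lipschitz function $\psi$.

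The increments of $\Pi_n$ have bounded second moments and mean $h(5Q(e^y)-1)+o(1)$. The main term tends to $3h/2$ as $y\to-\infty$ and to $-h$ as $y\to\infty$. Hence, for $\Pi$ and for $\Pi_n$ with large $n$,
$$\mathsf E[y_{t+1}^2-y_t^2\mid y_t]\le C-h|y_t|. \tag{10}$$

The kernel $\Pi$ is irreducible on each lattice. By (10) and Foster's criterion, $\lambda_y$ exists, is unique, and has first absolute moment at most $C/h$. If $y'\to y$, then every weak limit point of $\lambda_{y'}$ is invariant and supported on $y+h\mathbb Z$, so it equals $\lambda_y$. Thus $\chi=1/\bar g$ is continuous and periodic.

Take any sequences of values $\alpha$ and $y_0$ as in the statement, and write $T=T(\alpha)$. For large $n$, $\mathsf E[T]$ is finite by [1, Theorem 3]. It is $\Omega(n)$ by Theorem 13. Define the probability measures
$$\mu_n(\cdot)=\frac1{\mathsf E[T]}\,\mathsf E\sum_{t<T}\mathbf 1\{y_t\in\cdot\}.$$
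Summing (10) up to time $T$ shows that their first absolute moments are bounded, so they are tight.

For bounded $\psi$, optional stopping gives $|\mu_n(\Pi_n\psi-\psi)|\le2\|\psi\|_\infty/\mathsf E[T]\to0$. Hence every weak limit point of $\mu_n$ is $\Pi$-invariant. Conditioning on $y\bmod h$ shows that it is a mixture of the measures $\lambda_y$. Each of these integrates $\chi(x)g(e^x)$ to 1. Therefore
$$\int\chi(x)g(e^x)\,\mu_n(dx)\to1. \tag{11}$$

Since $y_t\equiv y_0+P_t\pmod h$, we have
$$\int_0^{P_T}\chi(y_0+x)\,dx=\sum_{t<T}\int_0^{X_t}\chi(y_t+x)\,dx .$$
By Lemma 3 and the uniform continuity of $\chi$, the conditional expectation of the $t$-th summand is $(\chi(y_t)g(e^{y_t})+o(1))/n$, uniformly in $y_t$. By (11), the left-hand side thus has expectation $(1+o(1))\mathsf E[T]/n$.

It remains to replace $P_T$ by $\Lambda$. We have $0\le P_T-\Lambda\le(\sum_{t<T}X_t^2)^{1/2}$. By Lemma 3, the expectation of this bound is $O(\sqrt{\mathsf E[T]}/n)=o(\mathsf E[T]/n)$. □

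## 6. Conclusion

The $\Theta(n\log(1/\alpha))$ bound for the (1+1) ES with the classical 1/5-rule has been sharpened to a formula with additive error $O(n)$. The random errors of the phases do not add up, because the normalized mutation strength is trapped between two orbits with the same rotation number. In the long run, three phases out of five halve the mutation strength and two double it, which leaves one net halving per $5n$ steps. That 5 is also the reciprocal of the threshold is a coincidence. The inequalities of Appendix B are strict, so the factor stays at 5 when $p$ is changed slightly.

The results concern large $n$, and we have not computed $n_0$ or the largest condition number $\kappa$ for which the factor 5 persists. Rules that are not admissible are not covered. Their circle maps may fail to be monotone, and it is open whether a leading constant always exists for them.

## Appendix A. Proof of Lemma 4

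Tail integrals preserve log-concavity, so $Q$ and $L=\int_u^\infty Q$ are log-concave. Hence $R=Q/L=-(\ln L)'$ satisfies $R'\ge0$. In the representation
$$L(u)=\varphi(u)\int_0^\infty xe^{-ux-x^2/2}\,dx,$$
the integral is decreasing and log-convex in $u$. This gives $R\ge u$ and $R'\le1$.

From $\varphi=L+uQ$ we get $R'=R^2-uR-1$. Differentiating twice yields
$$R'''=(2R-u)R''-2R'(1-R')\le(2R-u)R''.$$
If $R''$ were negative at some $u>0$, it would decrease from there on, and $R'$ would become negative. So $R$ is convex.

Consequently $\omega(u)=uR(u)$ is convex and increases strictly from $0$ to $\infty$. Since $ug'(u)/g(u)=1-\omega(u)$, the function $g$ has the stated shape, with $\omega(u_*)=1$. We have $u_*<0.8$ because $\omega(0.8)\ge0.8R(0)=0.8\sqrt{\pi/2}>1$.

Finally, let $u<u'$ and $x=\sqrt{uu'}\ge u_*$. Then
$$\ln\frac{g(u')}{g(u)}=\int_0^{\ln(u'/x)}\big(2-\omega(xe^t)-\omega(xe^{-t})\big)\,dt<0,$$
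because $\omega(xe^t)+\omega(xe^{-t})\ge2\omega(x\cosh t)>2$ for $t>0$. □

## Appendix B. Proof of Lemma 11

We have $0.8415<Q^{-1}(1/5)=0.84162\ldots<0.842$. Hence the classical rule is admissible. It is unsaturated because $\Delta\le1/4<\ln2$.

In the variable $u=e^y$, equation (2) reads $du/dt=V(u)$, where
$$V(u)=2u^2\big(\varphi(u)-uQ(u)\big).$$
Let $\mathrm{end}(u)=e^{\Psi(\ln u)}$ be the value reached from $u$ after time 1. The time needed to get from $u$ to $u'>u$ is $\int_u^{u'}dx/V(x)$. The function $V$ is log-concave by Lemma 4, so $1/V$ is convex. The midpoint rule therefore underestimates this integral, and the trapezoid rule overestimates it. This gives
$$u'-u>V\Big(\frac{u+u'}2\Big)\ \Longrightarrow\ \mathrm{end}(u)<u', \tag{12}$$
$$u'-u<\frac{2V(u)V(u')}{V(u)+V(u')}\ \Longrightarrow\ \mathrm{end}(u)>u'. \tag{13}$$
The function values below follow from the standard normal table. They are rounded to four decimals, with error below $10^{-4}$.

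*The position of $\theta$.* By (3), $e^{y_c}<0.842$. Since $V(0.926)=0.1642<0.168$, implication (12) gives $e^\theta<\mathrm{end}(0.842)<1.01$.

The harmonic mean of $V(0.764)=0.1495$ and $V(0.919)=0.1638$ is $0.1563>0.155$. By (13), the solution that ends at $0.919$ starts below $0.764$. As $V$ is log-concave and $V(0.919)<V(0.926)$, the function $V$ increases on $(0,0.919]$. This solution is therefore convex in time, and its time average is below $(0.764+0.919)/2=0.8415$.

The function $Q$ is convex and decreasing on $(0,\infty)$. By Jensen's inequality, its average along the solution exceeds $Q(0.8415)>1/5$. So the solution starts below $e^{y_c}$, and $e^\theta>0.919$.

It follows that $\ln u$ is an interior point of $I$ whenever $0.505\le u\le1.838$. At such a point $G$ is continuous and $G(\ln u)=\ln(2\,\mathrm{end}(u))$.

*The upper cycle.* Implication (12) applies in each row of the following table. The last column gives the value of $u$ in the cyclically next row.

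| $u$ | $u'$ | $u'-u$ | $V((u+u')/2)$ | next $u$ |
|---|---|---|---|---|
| 0.7605 | 0.919 | 0.1585 | 0.1580 | $2u'$ |
| 1.838 | 1.921 | 0.0830 | 0.0824 | $u'/2$ |
| 0.9605 | 1.128 | 0.1675 | 0.1669 | $u'/2$ |
| 0.564 | 0.6915 | 0.1275 | 0.1270 | $2u'$ |
| 1.383 | 1.521 | 0.1380 | 0.1377 | $u'/2$ |

Hence $G(\ln u)<\ln(2u')$ in each row. By continuity, the same holds for $G_\delta$ if $\delta>0$ is small. Since $\ln(2u')=\ln(u'/2)+\ell$, composing the five inequalities gives $G_\delta^5(Y)\le Y+3\ell$ for $Y=\ln0.7605$. Thus $\rho(G_\delta)\le3\ell/5$.

*The lower cycle.* Implication (13) applies in each row of the next table.

| $u$ | $u'$ | $u'-u$ | $V(u)$ | $V(u')$ | harmonic mean | next $u$ |
|---|---|---|---|---|---|---|
| 0.70 | 0.84 | 0.14 | 0.1400 | 0.1580 | 0.1485 | $2u'$ |
| 1.68 | 1.78 | 0.10 | 0.1084 | 0.0951 | 0.1013 | $u'/2$ |
| 0.89 | 1.04 | 0.15 | 0.1620 | 0.1669 | 0.1644 | $u'/2$ |
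| 0.52 | 0.63 | 0.11 | 0.1037 | 0.1275 | 0.1143 | $2u'$ |
| 1.26 | 1.40 | 0.14 | 0.1573 | 0.1437 | 0.1502 | $u'/2$ |

In the same way, $G_{-\delta}^5(Y)\ge Y+3\ell$ for $Y=\ln0.7$ and small $\delta>0$. Thus $\rho(G_{-\delta})\ge3\ell/5$.

By monotonicity, $\rho(G_{-\delta})=\rho(G)=\rho(G_\delta)=3\ell/5=\frac65\ln2$. The rule is therefore locked, and its speed is $v=\frac65\ln2-\ln2=\frac15\ln2$. □
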